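# Koopman-informed recurrent neural networks sampled on an attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-informed recurrent neural networks build one hidden layer from pairs of observed states and obtain the remaining weights by extended dynamic mode decomposition. Their approximation theory lets the pairs range over a full-dimensional region, whereas long observations of a dissipative system concentrate on an attractor. We ask whether points on the attractor are enough. For a real-analytic trajectory segment or periodic orbit in any dimension, we prove that the sampled tanh neurons span a dense space of continuous functions unless the curve lies on a sphere. This holds although their weights and biases fill at most a surface in parameter space. On a sphere, the only obstructions are antipodal points and a possibly missing constant function. We also prove density on the support of every compactly supported, non-periodic ergodic measure of an analytic flow in three dimensions. Consequently, the Koopman forecasts of randomly sampled networks converge almost surely on the Van der Pol cycle and on the Lorenz attractor. They can fail at every width on a circular limit cycle, and almost every rescaling of the coordinates repairs this failure.

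## 1 Introduction

Observations of a dynamical system rarely cover its state space. Once transients have decayed, they lie on a limit cycle, an invariant torus, or a strange attractor, and time-delay coordinates can place this set in a space of much higher dimension. For most learning methods, this only restricts where the model is fitted. If the hidden layer is itself constructed from the data, it also restricts which neurons exist.

The Koopman-informed recurrent neural network (KIRNN) of Bolager et al. (2026) is such a model. Each hidden neuron is determined by two states, following Galaris et al. (2022) and the SWIM algorithm of Bolager et al. (2023). The neurons then serve as the dictionary for extended dynamic mode decomposition (EDMD; Williams et al., 2015), whose convergence rests on the dictionary being complete (Korda & Mezić, 2018). This leads to our question: *is a single hidden layer, sampled only on an attractor, complete on that attractor?*

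The available guarantees do not cover this situation. The universality theorem of Bolager et al. (2023) thickens the input set to a full-dimensional neighborhood. Bolager et al. (2026) use the same assumption to show that a suitable hidden layer exists. The continuous-time theory of Čukarska et al. (2026) also uses it, together with a data distribution that has a Lebesgue density.

General results on shallow networks do not apply either. Classical density theorems let the parameters range over an open set (Cybenko, 1989; Pinkus, 1999). The theory of ridge functions restricts the directions, but allows every profile along each of them (Lin & Pinkus, 1993). Random feature results use local charts (Needell et al., 2020), or parameter densities bounded below on all directions and offsets (Fu & Wang, 2026). On a curve in $\mathbb R^d$, by contrast, all $d+1$ parameters of a sampled neuron are functions of just two numbers.

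We answer the question for analytic trajectory segments and periodic orbits in every dimension, and for all compactly supported ergodic measures of analytic flows in dimension at most three. In these settings, completeness can fail only on a sphere. We know of no earlier density theorem for a single sampled layer on such sets.

The main idea is to continue the two sampled points to a pair of complex conjugate points on the curve. The hyperbolic tangent then becomes a tangent, whose poles cut the curve along equally spaced hyperplanes. Dirichlet's approximation theorem lets us isolate one of these hyperplanes. Poles of the activation have been used before to identify finite networks (Fefferman, 1994; Vlačić & Bölcskei, 2021). Our duality argument starts as Cybenko's does. The way we separate the terms of a functional equation goes back to Abel, and the use of analytic wave front sets to prove injectivity follows Boman & Quinto (1987).

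Section 2 states the results and outlines their proofs. Section 3 gives examples, and Section 4 discusses limitations. Complete proofs are in the appendix.

## 2 Mathematical framework

Let $\mathcal H\subset\mathbb R^{d_h}$ be the compact set from which states are sampled. A pair $x\ne y$ in $\mathcal H$ determines the weight and bias

$$
w=s_1\frac{y-x}{\|y-x\|^2},\qquad b=-\langle w,x\rangle+s_2 .
$$

For tanh, Bolager et al. (2023) center the neuron at the midpoint of the pair. This means $s_1=2c$ and $s_2=-c$, with $c=\frac12\ln 3$. We allow any fixed $c>0$.

**Definition 1.** The *sampled neuron* of the pair $x\neq y$ is

$$
\psi_{x,y}(h)=\tanh(\langle w,h\rangle+b)=\tanh\left(c\,\frac{\|h-x\|^2-\|h-y\|^2}{\|x-y\|^2}\right). \tag{1}
$$

We write $\mathcal S(\mathcal H)$ for the closed linear span in $C(\mathcal H)$ of the neurons with $x,y\in\mathcal H$.

Equation (1) involves only distances, so we may identify the affine hull of $\mathcal H$ with $\mathbb R^d$, where $d\le d_h$. We call $\mathcal H$ *spherical* if it lies on a sphere. This sphere is unique in $\mathbb R^d$, and we place its center at the origin. An *antipodal pair* is a pair of points $\pm h$ in a spherical set. By convention, a set that is not spherical has no antipodal pair.

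**Remark 1.** On a spherical set, the numerator in (1) equals $2\langle y-x,h\rangle$, so every sampled neuron is odd. A similar symmetry limits echo state networks without biases (Herteux & Räth, 2020). Here it is forced by the geometry of the data.

### 2.1 Sampling on a trajectory

**Definition 2.** Let $\gamma\colon I\to\mathbb R^d$ be injective and real-analytic, with $\|\gamma'\|=1$. Its image $\Gamma$ is an *arc* if $I$ is a compact interval of positive length, and a *cycle* if $I=\mathbb R/L\mathbb Z$. For an arc, analyticity is required on a neighborhood of $I$.

For a real-analytic vector field, every non-constant trajectory over a compact time interval traces an arc or a cycle. Our main result concerns these curves.

**Theorem 1.** *Let $\Gamma$ be an arc or a cycle, in any dimension.*

1. *If $\Gamma$ is not spherical, then $\mathcal S(\Gamma)=C(\Gamma)$. The same holds for a spherical arc without an antipodal pair.*
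2. *If $\Gamma$ is a spherical cycle without an antipodal pair, then $\mathcal S(\Gamma)+\mathbb R\cdot1=C(\Gamma)$.*
3. *If $\Gamma$ has an antipodal pair, then $\mathcal S(\Gamma)\ne C(\Gamma)$. For a spherical cycle with $\Gamma=-\Gamma$, the space $\mathcal S(\Gamma)$ consists exactly of the odd continuous functions.*

*In every case, the pairs from any subarc, however short, generate the same closed subspace of $C(\Gamma)$.*

*Proof outline.* The details are in Appendices B.1–B.4. Consider a measure that integrates every sampled neuron to zero.

- Lemma 1 turns this condition into an identity at the poles of the activation.
- Without antipodal pairs, Lemma 3 shows that the measure has an analytic density. On an arc, it must then vanish.
- On a cycle, Lemma 5 shows that its projection onto any chord direction is symmetric about the midpoint of the chord.
- Lemma 6 examines the longest chords and deduces that a nonzero density has no zeros. The barycenter of the measure is then equidistant from all points of $\Gamma$. ∎

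The constant in part 2 cannot always be omitted, as Section 3.3 shows.

### 2.2 Sampling on a non-periodic attractor

**Assumption 1.** The flow $\Phi^\tau$ is generated by a real-analytic vector field on an open subset of $\mathbb R^{d_h}$. The measure $\mu$ is an ergodic invariant probability measure whose support $\mathcal H$ is compact and is not a single point.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\mathcal H$ is not a periodic orbit. Then $\mathcal S(\mathcal H)=C(\mathcal H)$ in each of the following cases.*

1. *The affine dimension satisfies $d\le3$.*
2. *The set $\mathcal H$ is not spherical, and no nonempty relatively open subset of it lies in a real-analytic submanifold of $\mathbb R^d$ of codimension two.*

*Proof outline.* We lift $\mathcal H$ to the paraboloid by $h\mapsto(h,\|h\|^2)$. If density fails, any two normal spaces along a lifted dense orbit intersect nontrivially. This forces the orbit into a sphere or a hyperplane. In dimension three, the Poincaré–Bendixson theorem excludes both. See Appendix B.5. ∎

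### 2.3 Consequences for the Koopman approximation

Let $F=\Phi^{\Delta t}$. We draw pairs $(x_j,y_j)$ independently, with density proportional to $\|F(y)-F(x)\|/\|y-x\|$ with respect to $\mu\otimes\mu$. The hidden layer is $\mathcal F_M=(\psi_{x_j,y_j})_{j\le M}$.

Let $h_1,h_2,\dots\in\mathcal H$ be snapshots whose empirical measures converge weakly to $\mu$. Write $H=[h_1,\dots,h_N]$ and $H'=[F(h_1),\dots,F(h_N)]$. For a continuous observable $f$, the outer matrices are

$$
K_N=\mathcal F_M(H')\,\mathcal F_M(H)^+,\qquad C_N=f(H)\,\mathcal F_M(H)^+ .
$$

For $f(h)=h$, the map $C_NK_N\mathcal F_M$ is the recurrent cell of the KIRNN. As in the convergence theorem of Bolager et al. (2026), we consider the forecasts $C_NK_N^t\mathcal F_M$.

Let $\mathcal Kg=g\circ F$ be the Koopman operator, and let $P$ be the orthogonal projection onto the closure of $\mathcal S(\mathcal H)$ in $L^2(\mu)$. Both act componentwise on vector-valued functions.

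**Theorem 3.** *Under Assumption 1, almost surely, for every continuous $f$ and every $t\in\mathbb N$,*

$$
\lim_{M\to\infty}\lim_{N\to\infty}C_NK_N^t\mathcal F_M=(P\mathcal K)^tPf\qquad\text{in }L^2(\mu). \tag{2}
$$

*The limit is the true forecast $f\circ F^t$ on every non-spherical periodic orbit, and in both cases of Theorem 2. Moreover, every periodic orbit becomes non-spherical after Lebesgue-almost every positive diagonal rescaling of $\mathbb R^{d_h}$.*

The proof is in Appendix B.6. In dimension at most three, spherical periodic orbits are therefore the only possible exceptions to convergence.

## 3 Examples

### 3.1 Van der Pol oscillator and time-delay coordinates

Consider $\dot h_1=h_2$, $\dot h_2=\alpha(1-h_1^2)h_2-h_1$ with $\alpha>0$. Its limit cycle is unique, and hence symmetric about the origin. The derivative

$$
\frac{d}{d\tau}\|h\|^2=2\alpha(1-h_1^2)h_2^2
$$

does not vanish identically on any circle around the origin. The cycle is therefore not spherical, and the forecasts converge.

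Suppose that delays of an analytic observable embed this cycle in $\mathbb R^{d_h}$. The image is again a cycle in the sense of Definition 2. Whatever the number of delays, convergence holds if the image is not spherical, and in any case after almost every diagonal rescaling.

### 3.2 Lorenz and Rössler systems

Both vector fields are polynomial on $\mathbb R^3$. The forecasts therefore converge for all their compactly supported ergodic measures that are not carried by an equilibrium or a periodic orbit. This includes the physical measure of the classical Lorenz attractor (Tucker, 2002). No estimate of a fractal dimension is needed.

### 3.3 Spherical cycles

The unit circle is an attracting limit cycle of

$$
\dot h=(1-\|h\|^2)\,h+\left(1+\tfrac12h_1\right)(-h_2,h_1).
$$

By Remark 1, every KIRNN sampled on this cycle is an odd map, and so are all its iterates. The true evolution satisfies

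$$
F(h)+F(-h)=\Delta t\,h_1(-h_2,h_1)+O(\Delta t^2).
$$

The invariant measure has a positive continuous density on the circle. For each small $\Delta t>0$, the one-step error in $L^2(\mu)$ is thus bounded away from zero, uniformly in the width and the amount of data. Multiplying one coordinate by any positive factor other than one turns the circle into an ellipse and restores convergence.

The cycle $(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta)$ is spherical and has no antipodal pair. The neuron sampled at parameters $s$ and $t$ changes sign under $\theta\mapsto s+t-\theta$, so it has mean zero. By Theorem 1, the sampled neurons generate exactly the continuous functions of mean zero.

## 4 Conclusion

A single sampled layer does not need a full-dimensional set of states. On an analytic arc or cycle that is not spherical, it is universal in every dimension, even if all pairs come from one short piece of the curve. For analytic flows in three dimensions, spherical periodic orbits are the only nontrivial supports of ergodic measures on which it can fail.

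The results concern the centered tanh construction and exact least squares, and they provide no rates. The convergence statement covers the recurrent cell and the linear forecasts. Iterating the cell lifts predicted states that may lie outside the attractor, where our theorems give no control.

One class of non-spherical attractors remains open: non-periodic ones in dimension $d\ge4$ that lie locally in an analytic submanifold of codimension two. Invariant two-tori in $\mathbb R^4$ are the first example.

# Appendix

## A Background results

Besides standard complex analysis and Sard's theorem, we use the following facts.

**(F1) Analytic wave front sets** (Hörmander, 1990, Sections 8.4–8.5). A distribution is real-analytic near a point exactly when its analytic wave front set has no element over that point. This set does not grow under multiplication by an analytic function. For a sum, it lies in the union of the sets of the summands. If $\Theta$ is an analytic submersion to $\mathbb R$ and $\rho$ is a distribution on $\mathbb R$, the analytic wave front set of $\rho\circ\Theta$ contains only multiples of $d\Theta$.

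**(F2) Analytic cell decomposition** (for the structure $\mathbb R_{\rm an}$; see van den Dries & Miller, 1996). Let $X$ be the common zero set, in a compact box of $\mathbb R^2\times\mathbb R$, of finitely many functions analytic near the box. Either the projection of $X$ to $\mathbb R^2$ meets all but finitely many vertical lines in finite sets, or $X$ contains the graph of an analytic function on a nonempty open subset of $\mathbb R^2$.

**(F3) Simultaneous approximation.** For real numbers $q_0,\dots,q_r$, there is a sequence of odd integers $n\to\infty$ along which $q_in\to q_i$ modulo $2$ for every $i$. Indeed, Dirichlet's theorem gives integers $k\to\infty$ with $kq_i\to0$ modulo $1$, and we take $n=2k+1$.

**(F4) Poincaré–Bendixson theorem.** For a smooth flow on the plane or the two-sphere, every recurrent point is an equilibrium or is periodic.

## B Theory

An *annihilator* is a finite signed Borel measure $\nu$ on $\mathcal H$ such that $\int\psi_{x,y}\,d\nu=0$ for all $x\ne y$ in $\mathcal H$. By the Hahn–Banach and Riesz theorems, a continuous function belongs to $\mathcal S(\mathcal H)$ exactly when every annihilator integrates it to zero.

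In Appendices B.1–B.4, the set $\mathcal H=\Gamma=\gamma(I)$ is an arc or a cycle with affine hull $\mathbb R^d$. By analyticity, no subarc lies in a hyperplane. We write $\rho$ for the measure on $I$ corresponding to $\nu$. For an arc, we extend $\rho$ by zero to $\mathbb R$.

### B.1 An identity at the poles

Extend $\gamma$ holomorphically to a connected neighborhood of $I$, and extend the inner product bilinearly. Set

$$
D(s,t)=\langle\gamma(t)-\gamma(s),\gamma(t)-\gamma(s)\rangle,\qquad
Q(s,t,h)=\langle\gamma(t)-\gamma(s),\,2h-\gamma(s)-\gamma(t)\rangle .
$$

For distinct $s,t\in I$, we have $\psi_{\gamma(s),\gamma(t)}=\tanh(cQ/D)$. We will also use

$$
\partial_tQ=2\langle\gamma'(t),h-\gamma(t)\rangle,\qquad
\partial_sQ=-2\langle\gamma'(s),h-\gamma(s)\rangle . \tag{3}
$$

Fix a compact interval $J$ of positive length in the interior of $I$. For $m\in J$ and small complex $\eta$, define

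$$
\ell(m,\eta,h)=\frac{t-s}{2}\,\frac{Q(s,t,h)}{D(s,t)},\qquad
s=m-\frac{2c}{\pi}i\eta,\quad t=m+\frac{2c}{\pi}i\eta . \tag{4}
$$

The quotient $D(s,t)/(t-s)^2$ equals one on the diagonal. The singularity of $\ell$ at $\eta=0$ is therefore removable, and

$$
\ell(m,0,h)=\langle\gamma'(m),h-\gamma(m)\rangle . \tag{5}
$$

The function $\ell$ is affine in $h$, and it is linear in $h$ if $\Gamma$ is spherical. It is even in $\eta$ and real for imaginary $\eta$. Hence it is also real for real $\eta$.

Since $\partial_\eta\ell=0$ at $\eta=0$, we can choose a small $\eta_0>0$ such that

$$
|\partial_\eta\ell|\le\tfrac12\qquad\text{for }m\in J,\ |\eta|\le\eta_0,\ h\in\Gamma . \tag{6}
$$

We also take $\eta_0$ small enough that nonzero imaginary $\eta$ in this disc give distinct parameters $s,t\in I$.

**Lemma 1.** *For every annihilator $\nu$ and every $m\in J$,*

$$
\sum_{n\in\mathbb Z\ \mathrm{odd}}\operatorname{sgn}(n)\int\delta\big(\ell(m,\eta,h)-n\eta\big)\,d\nu(h)=0 \tag{7}
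$$

*as a distribution in $\eta\in(0,\eta_0)$. The sum is locally finite.*

*Proof.* By (4), $\tanh(cQ/D)=-i\tan\big(\pi\ell/(2\eta)\big)$. By (6), $|\operatorname{Im}\ell|\le\frac12|\operatorname{Im}\eta|$. Thus, for non-real $\eta$ and odd $n$, the imaginary part of $\ell-n\eta$ is nonzero and has the sign of $-n\operatorname{Im}\eta$. It follows that

$$
V(\eta)=\int\tan\left(\frac{\pi\ell(m,\eta,h)}{2\eta}\right)d\nu(h)
$$

is holomorphic in the upper and lower halves of the disc $|\eta|<\eta_0$. It vanishes on the imaginary axis because $\nu$ is an annihilator. Hence it vanishes on both half-discs.

In a complex neighborhood of a compact subinterval of $(0,\eta_0)$, we have $|\ell/\eta|\le n_0$ for some odd $n_0$. The function $\tan(\pi x/2)$ has residue $-2/\pi$ at each odd integer. Therefore

$$
\tan\left(\frac{\pi\ell}{2\eta}\right)+\frac{2\eta}{\pi}\sum_{|n|\le n_0,\ n\ \mathrm{odd}}\frac1{\ell-n\eta}
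$$

is holomorphic in that neighborhood and bounded uniformly in $h$. Consequently, $\sum_n\int(\ell-n\eta)^{-1}d\nu$ has no jump across the subinterval.

By the Sokhotski–Plemelj formula, the jump of $(\ell-n\eta)^{-1}$ is $2\pi i\operatorname{sgn}(n)\,\delta(\ell-n\eta)$. Since $|\partial_\eta(\ell-n\eta)|\ge\frac12$, an integration by parts bounds the pairings with a test function uniformly in $h$ as we approach the real axis. We may thus take the jump under the integral, which gives (7). ∎

From now on, we write $z=(m,\eta)$ and abbreviate $\ell(z,\gamma(\theta))$ to $\ell(z,\theta)$. A *root at $z$* is a pair $(\theta,n)$ with $\theta\in I$, $n$ odd, and $\ell(z,\theta)=n\eta$. It is *simple* if $\partial_\theta\ell(z,\theta)\ne0$.

Suppose that all roots at an interior point of $J\times[0,\eta_0]$ are simple. There are then finitely many, and they continue analytically to pairs $(\Theta_i(z),n_i)$. By compactness, these include all roots at nearby points. Each $\Theta_i$ is a submersion by (6). Near this point, (7) becomes the distributional identity

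$$
\sum_i\frac{\operatorname{sgn}(n_i)}{|\partial_\theta\ell(z,\Theta_i(z))|}\,\rho(\Theta_i(z))=0 . \tag{8}
$$

To find such points, we locate the critical values of $\ell$.

**Lemma 2.** *Fix $m\in J$ and put $a(\theta)=\ell(m,0,\theta)$. Then $a$ has finitely many critical points in $I$. There is $\kappa>0$ such that, for small real $\eta$, every critical value of $\ell(m,\eta,\cdot)$ on $I$ is within $\kappa\eta^2$ of a critical value of $a$.*

*Proof.* The function $a$ is analytic and $a'(m)=1$, which gives the first claim. Evenness in $\eta$ gives $\ell-a=O(\eta^2)$ in $C^1(I)$. A critical point $\theta$ of $\ell$ therefore satisfies $a'(\theta)=O(\eta^2)$, and it is close to a critical point $\theta_*$ of $a$. Near $\theta_*$ we have $|a(\theta)-a(\theta_*)|\le|a'(\theta)|$, because the left side vanishes to higher order. ∎

### B.2 Annihilators are analytic

**Lemma 3.** *Let $\nu$ be an annihilator. Suppose that either*

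1. *$\Gamma$ has no antipodal pair, or*
2. *$\Gamma=-\Gamma$ is a spherical cycle and $\nu$ is odd.*

*Then $\rho$ has a real-analytic density near every $\theta_0\in I$, including the endpoints of an arc.*

*Proof.* Put $h_0=\gamma(\theta_0)$. By (5), $\ell(m,0,h_0)=-\frac12\partial_m\|h_0-\gamma(m)\|^2$, which is not identically zero. After reversing the parametrization if necessary, we can choose $J$ and $\eta_0$ so that $\ell(z,h_0)>0$ on $J\times[0,\eta_0]$.

*Step 1: an exceptional set.* Let $E$ consist of the $z\in J\times[0,\eta_0]$ for which

$$
\partial_\theta\ell(z,\theta)=0,\qquad \ell(z,\theta)=q\,\ell(z,h_0) \tag{9}
$$

holds for some $\theta\in I$ and some odd integer $q$. Only finitely many $q$ can occur. We claim that $E$ has a finite vertical fibre over some interior point $m$ of $J$.

Otherwise, (F2) provides a fixed $q$ and an analytic solution $\theta(z)$ of (9) on an open set, where we may assume $\eta>0$. Complexify this solution and use $s,t$ from (4) as independent variables. Then

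$$
\langle\gamma(t)-\gamma(s),\gamma'(\theta)\rangle=0,\qquad Q(s,t,\gamma(\theta))=q\,Q(s,t,h_0). \tag{10}
$$

Differentiate the second equation in $t$. The first equation removes the term containing $\partial_t\theta$, so (3) gives

$$
\langle\gamma'(t),\gamma(\theta)-\gamma(t)\rangle=q\,\langle\gamma'(t),h_0-\gamma(t)\rangle .
$$

For fixed $t$, the left side is a nonconstant holomorphic function of $\theta$, because $\gamma'(t)\neq0$ and no subarc lies in a hyperplane. The right side does not depend on $s$. Hence $\theta$ does not depend on $s$.

Differentiating in $s$ shows in the same way that $\theta$ does not depend on $t$. With $\theta$ constant, the first equation in (10) places $\Gamma$ in a hyperplane. This contradiction proves the claim, and we fix such an $m$.

*Step 2: simple roots.* For large odd $n$ and every $m'\in J$, the equation $\ell(m',\eta,h_0)=n\eta$ has a unique solution $\eta_n(m')\in(0,\eta_0)$, by (6). It is analytic in $m'$ and is $O(1/n)$ uniformly. Let $Z_n$ be its graph, and put $z_n=(m,\eta_n(m))$.

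Let $v=\ell(m,0,h_0)$, and write the critical values of $a$ as $q_iv$. Take $n$ along the sequence that (F3) provides for these $q_i$. Suppose that $(\theta,n')$ is a root at $z_n$ that is not simple. Lemma 2 and the relation $n\eta_n=v+O(\eta_n^2)$ give, for some $i$,

$$
n'=q_in+O(1/n)\equiv q_i+o(1)\pmod 2 .
$$

For large $n$, this forces $q_i$ to be an odd integer, and then $n'=q_in$. Thus $z_n\in E$, which can happen for only finitely many $n$.

For all large $n$ in the sequence, (8) therefore holds near $z_n$. We label the roots so that $\Theta_0(z_n)=\theta_0$ and $n_0=n$. The function $\Theta_0$ is constant along $Z_n$.

*Step 3: the other roots move.* Let $\mathcal A$ be the space of linear functions on $\mathbb R^d$ if $\Gamma$ is spherical, and the space of all affine functions otherwise. The functions (5), with $m$ ranging over $J$, span $\mathcal A$.

To see this, suppose that a functional $f\mapsto\langle\nabla f,u\rangle+\beta f(0)$ vanishes on all of them. Then $\langle u,\gamma\rangle-\frac\beta2\|\gamma\|^2$ is constant. If $\beta=0$, this gives $u=0$. If $\beta\ne0$, then $\Gamma$ is spherical with center $u/\beta$, so again $u=0$. In both cases, the functional vanishes on $\mathcal A$.

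Linear independence is stable under small perturbations. For large $n$, the functions $\ell(z,\cdot)$ with $z\in Z_n$ therefore also span $\mathcal A$.

Suppose that $\Theta_i$, with $i\ne0$, is constant along $Z_n$ near $z_n$. Put $h'=\gamma(\Theta_i(z_n))$ and $q=n_i/n$. By analyticity, $\ell(z,h')=q\,\ell(z,h_0)$ on all of $Z_n$. Hence

$$
f(h')=q\,f(h_0)\qquad\text{for every }f\in\mathcal A .
$$

In the non-spherical case, this gives $q=1$ and $h'=h_0$, contrary to $i\ne0$. In the spherical case, it gives $h'=qh_0$. Thus $|q|=1$, and $i\neq0$ forces $q=-1$ and $h'=-h_0$. This is impossible under hypothesis 1.

Under hypothesis 2, the substitution $h\mapsto-h$ shows that terms with opposite indices in (7) are equal. We may then keep only the positive indices in (7) and (8), which excludes $q=-1$.

*Step 4: separation.* All remaining $\Theta_i$ with $i\neq0$ are analytic and nonconstant along $Z_n$. Choose $z\in Z_n$ near $z_n$ at which their derivatives along $Z_n$ are all nonzero. At this point, none of their differentials is parallel to $d\Theta_0$.

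By (F1), a covector over $z$ in the analytic wave front set of $\rho\circ\Theta_0$ is a multiple of $d\Theta_0$. By (8), it is also a multiple of some other $d\Theta_i$. No such covector exists. Hence $\rho\circ\Theta_0$ is analytic near $z$, and $\rho$ is analytic near $\theta_0$. ∎

### B.3 Annihilators have symmetric projections

We first show that the image of an analytic density cannot be concentrated on very short intervals.

**Lemma 4.** *Let $S$ be a finite disjoint union of circles, let $\rho$ be a real-analytic function on $S$, and let $\Lambda\subset\mathbb R$ be finite. Let $f_\eta\colon S\to\mathbb R$ be jointly analytic in $(\eta,\theta)$, with $f_0$ nonconstant on each circle. There is $\varepsilon>0$ such that the following holds for all small real $\eta$: if $(f_\eta)_*(\rho\,d\theta)$ is supported within $\varepsilon/2$ of $\Lambda$, then it is zero.*

*Proof.* We work near one point of $\Lambda$, which we translate to $0$. Center small disjoint complex discs $B_i$ at the zeros of $f_0$ on $S$. Choose them so that $f_0$ has no other zeros or critical points in their closures. Let $k_i$ be the multiplicities of the zeros.

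For every sufficiently small $\varepsilon$, we have $|f_0|\ge3\varepsilon$ on each $\partial B_i$ and on $S\setminus\bigcup B_i$. We fix an $\varepsilon$ that works for all points of $\Lambda$ and such that these points are more than $3\varepsilon$ apart.

For small $\eta$, we have $|f_\eta|>2\varepsilon$ on the same sets. When $|p|=\varepsilon$, the equation $f_\eta=p$ has $k_i$ simple solutions in $B_i$. They are permuted cyclically as $p$ goes once around this circle. This is clear for $\eta=0$, and it persists under small perturbations.

Consider the Cauchy transform of the image measure,

$$
W(p)=\int_S\frac{\rho(\theta)\,d\theta}{f_\eta(\theta)-p}.
$$

Under the support assumption, it is holomorphic on the connected set $\{|p|<2\varepsilon\}\setminus[-\varepsilon/2,\varepsilon/2]$. Replace each real diameter of $B_i$ by the upper semicircle. For $p$ near $i\varepsilon$, this gives

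$$
W(p)=W_0(p)+2\pi i\sum\frac{\rho(\theta)}{f_\eta'(\theta)} .
$$

The sum runs over the solutions of $f_\eta=p$ in the upper half-discs, and $W_0$ is holomorphic for $|p|<2\varepsilon$.

Continue this identity around $|p|=\varepsilon$ a total of $1,2,\dots,\prod_ik_i$ times, and average the results. The functions $W$ and $W_0$ are unchanged, and all solutions in a given disc receive the same weight $\omega_i$. Hence

$$
W(p)=W_0(p)+\sum_i\omega_i\oint_{\partial B_i}\frac{\rho(\theta)\,d\theta}{f_\eta(\theta)-p}.
$$

The right side is holomorphic for $|p|<2\varepsilon$. Thus $W$ has no jump there, and the image measure vanishes near $0$ by Stieltjes inversion. ∎

**Lemma 5.** *Let $\Gamma$ be a cycle, and let $\nu$ be an annihilator with an analytic density. For all $s,t\in I$, the image of $\nu$ under $Q(s,t,\cdot)$ is an even measure.*

*Proof.* Fix $m\in J$. Let $0=v_0<v_1<\dots<v_r$ consist of zero and the absolute values of the critical values of $a$. Put $v_{r+1}=\infty$, and define the odd measure

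$$
\sigma_\eta=\ell(m,\eta,\cdot)_*\nu-\big(-\ell(m,\eta,\cdot)\big)_*\nu .
$$

By Lemma 2, there is $\eta_1\in(0,\eta_0)$ such that $\sigma_\eta$ has a jointly analytic density $g(\eta,p)$ on each region

$$
R_j=\{(\eta,p):|\eta|<\eta_1,\ \ v_{j-1}+\kappa\eta^2<p<v_j-\kappa\eta^2\},\qquad 1\le j\le r+1 .
$$

Lemma 1 gives

$$
\sum_{n'>0\ \mathrm{odd}}g(\eta,n'\eta)=0 \tag{11}
$$

whenever $0<\eta<\eta_1$ and all points $(\eta,n'\eta)$ lie in these regions. Such a point lies outside the regions only if $|n'-v_i/\eta|\le\kappa\eta$ for some $i\le r$.

On a cycle, the extreme values of $\ell$ are critical values. Hence $g=0$ on $R_{r+1}$. We proceed by downward induction, assuming that $1\le j\le r$ and that $g=0$ on $R_i$ for all $i>j$.

Set $q_i=v_i/v_j$ for $0\le i\le r$. Choose $x_0\in(0,\frac14)$ so that no $q_i(1+x)$ is an odd integer for $0<|x|\le x_0$. For $i<j$, this also holds at $x=0$, because $0\le q_i<1$. Take $n$ along the sequence from (F3), and put $\eta=v_j/(n+x)$. Uniformly for $|x|\le x_0$,

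$$
v_i/\eta=q_i(n+x)\equiv q_i(1+x)+o(1)\pmod 2 . \tag{12}
$$

For large $n$, this has two consequences.

First, the points with $n'<n$ remain in the regions for all $|x|\le x_0$. They avoid the levels $i<j$ by (12). They avoid the levels $i\ge j$ because there $v_i/\eta\ge n-x_0>n'+1$. Therefore

$$
\Sigma(x)=\sum_{0<n'<n,\ n'\ \mathrm{odd}}g(\eta,n'\eta)
$$

is analytic on $[-x_0,x_0]$.

Second, (12) shows that (11) applies for $x_0/2\le|x|\le x_0$. Its terms with $n'>n$ vanish by the induction hypothesis. For negative $x$, the term $n'=n$ also vanishes, because $n\eta>v_j$. Thus $\Sigma=0$ on $[-x_0,-x_0/2]$, and by analyticity on all of $[-x_0,x_0]$.

For $x\in[x_0/2,x_0]$, the point $(\eta,n\eta)$ lies in $R_j$, and (11) now reduces to $g(\eta,n\eta)=0$. For large $n$, the line $p=n\eta$ meets $R_j$ in a single segment, so $g$ vanishes on this whole segment. For fixed $p\in(v_{j-1},v_j)$, the analytic function $g(\cdot,p)$ then has zeros $p/n$ accumulating at $0$. It therefore vanishes identically, which completes the induction.

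We have shown that $\sigma_\eta$ is supported within $\kappa\eta^2$ of $\{\pm v_0,\dots,\pm v_r\}$. Apply Lemma 4 to two copies of $I$, with the functions $\ell,-\ell$ and the densities $\rho,-\rho$. It gives $\sigma_\eta=0$ for small real $\eta$.

Hence $\int\ell(m,\eta,h)^k\,d\nu(h)=0$ for every odd $k$, and this identity extends to complex $\eta$. Taking $\eta$ imaginary and varying $m$, we obtain $\int Q(s,t,h)^k\,d\nu(h)=0$ on an open set of real pairs $(s,t)$. By analyticity, it holds for all pairs. A compactly supported measure whose odd moments vanish is even. ∎

### B.4 The longest chords

**Lemma 6.** *Let $\Gamma$ be a cycle without an antipodal pair. The density $\rho$ of a nonzero annihilator has no zeros.*

*Proof.* Lemmas 3 and 5 apply. We write $Q(s,t,\theta)$ for $Q(s,t,\gamma(\theta))=D(s,\theta)-D(t,\theta)$.

Let $(s_0,t_0)$ maximize $D$, with value $D_0$. Then

$$
Q(s_0,t_0,\theta)\le D_0-D(t_0,\theta),
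$$

with equality at $\theta=t_0$. Hence $t_0$ is the unique maximum point of $Q(s_0,t_0,\cdot)$, and it is nondegenerate. Likewise, $s_0$ is its unique minimum point and is nondegenerate.

For $(s,t)$ near $(s_0,t_0)$, the maximum and minimum are therefore attained at unique points $\theta_+(s,t)$ and $\theta_-(s,t)$. These depend analytically on $(s,t)$, and they are the only critical points near $t_0$ and $s_0$, respectively. Implicit differentiation and (3) give $\partial_t\theta_+\ne0$ and $\partial_s\theta_-\ne0$ at $(s_0,t_0)$.

The zeros of $\rho$ are isolated, so $\rho(\theta_+)\rho(\theta_-)\ne0$ for a dense set of nearby pairs. For these pairs, the density of $Q(s,t,\cdot)_*\nu$ at distance $u\downarrow0$ from either end of its support is asymptotic to

$$
\rho(\theta_\pm)\sqrt{\frac{2}{u\,|\partial_\theta^2Q(s,t,\theta_\pm)|}} .
$$

This measure is even, so

$$
Q(s,t,\theta_+)=-Q(s,t,\theta_-),\qquad
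\frac{\rho(\theta_+)}{|\partial_\theta^2Q(s,t,\theta_+)|^{1/2}}=\frac{\rho(\theta_-)}{|\partial_\theta^2Q(s,t,\theta_-)|^{1/2}} . \tag{13}
$$

By continuity, both identities hold for all nearby pairs.

*The density is nonzero at the ends of a longest chord.* Differentiating the first identity in (13) with respect to $s$ gives

$$
\langle\gamma'(s),\,\gamma(\theta_+)+\gamma(\theta_-)-2\gamma(s)\rangle=0 . \tag{14}
$$

Suppose that $\rho(t_0)=0$. Since $\partial_t\theta_+\neq0$, we can solve $\theta_+(s,t(s))=t_0$ for $s$ near $s_0$. The second identity in (13) gives $\rho(\theta_-(s,t(s)))=0$. As zeros are isolated, $\theta_-(s,t(s))=s_0$.

Equation (14) now says that $\gamma(s)$ has constant distance from $\frac12(\gamma(s_0)+\gamma(t_0))$. By analyticity, this holds on the whole cycle. Then $\gamma(s_0),\gamma(t_0)$ is an antipodal pair, contrary to the hypothesis.

*Every point is an end of a longest chord.* Note that $Q(s,t,t)=D(s,t)=-Q(s,t,s)$. Suppose that $\partial_tD(s,t)=0$ at a pair near $(s_0,t_0)$. Then $\theta=t$ is a critical point of $Q(s,t,\cdot)$, so $\theta_+=t$. By (13), the minimum of $Q(s,t,\cdot)$ equals $-D(s,t)$ and is attained at $\theta=s$. Hence $\partial_sD(s,t)=0$ as well.

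The analytic function $D(s_0,\cdot)$ is nonconstant, so its local maximum at $t_0$ is strict. For small $\varepsilon>0$ and $s$ near $s_0$, the value

$$
r(s)=\max_{|t-t_0|\le\varepsilon}D(s,t)
$$

is thus attained at an interior point. By the preceding paragraph, $r(s)$ is a critical value of $D$. Since $r$ is continuous, Sard's theorem implies $r(s)=D_0$ for all $s$ near $s_0$.

The ends of longest chords therefore form a nonempty open and closed subset of the cycle. This subset is the whole cycle, and the lemma follows. ∎

**Proof of Theorem 1.** Suppose first that $\Gamma$ has no antipodal pair, and let $\nu$ be an annihilator. On an arc, Lemma 3 shows that $\rho$ is an analytic function on $\mathbb R$ with compact support. Hence $\nu=0$.

On a cycle, Lemma 6 shows that every nonzero annihilator satisfies $\nu(\Gamma)\ne0$. The closed space $\mathcal S(\Gamma)+\mathbb R\cdot1$ therefore equals $C(\Gamma)$. If a nonzero annihilator exists, put $o=\nu(\Gamma)^{-1}\int h\,d\nu(h)$. Since $Q$ is affine in $h$, Lemma 5 gives

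$$
\|o-\gamma(s)\|^2-\|o-\gamma(t)\|^2=Q(s,t,o)=0\qquad\text{for all }s,t .
$$

Thus $\Gamma$ is spherical. This proves parts 1 and 2.

The first assertion of part 3 follows from Remark 1. Now let $\Gamma=-\Gamma$ be a spherical cycle. All neurons are odd, so the odd part $\nu$ of any annihilator is again an annihilator. By Lemmas 3 and 5, its image under $h\mapsto\langle y-x,h\rangle$ is even for all $x,y\in\Gamma$. This image is also odd, so it is zero.

Fix $x\in\Gamma$ and set $d\tilde\nu=e^{-\langle x,h\rangle}d\nu$. Then $\int e^{\langle y,h\rangle}d\tilde\nu(h)=0$ for every $y\in\Gamma$. Integrating in $y$ gives

$$
0=\iint e^{\langle y,h\rangle}\,d\tilde\nu(h)\,d\tilde\nu(y)=\sum_{\alpha\in\mathbb N_0^d}\frac1{\alpha!}\left(\int h^\alpha\,d\tilde\nu(h)\right)^2 .
$$

All moments of $\tilde\nu$ vanish, so $\nu=0$. Every annihilator is therefore even, and every odd continuous function lies in $\mathcal S(\Gamma)$.

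Finally, for any measure $\nu$ on $\Gamma$, the function $(s,t)\mapsto\int\psi_{\gamma(s),\gamma(t)}\,d\nu$ is antisymmetric. It is analytic on the connected set $\{s<t\}$ for an arc, and on $\{s<t<s+L\}$ for a cycle. If it vanishes for the pairs from one subarc, it vanishes for all pairs. This proves the last assertion. ∎

### B.5 Non-periodic attractors

**Proof of Theorem 2.** Restrict the vector field to the affine hull of $\mathcal H$ and project it orthogonally onto that space. This preserves analyticity and the orbits in $\mathcal H$, so we may work in $\mathbb R^d$. By the ergodic theorem, there is an orbit $x(\tau)$ in $\mathcal H$ whose $\omega$-limit set is $\mathcal H$. It is dense, recurrent, and not periodic.

*Reduction to case 2.* The set $\mathcal H$ lies in no two-dimensional plane or sphere. Otherwise, we could project the vector field onto the tangent planes of that surface, cut it off away from $\mathcal H$, and contradict (F4). Hence $d\ge3$, and $\mathcal H$ is not spherical if $d=3$.

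Suppose that a nonempty relatively open part of $\mathcal H$ lies in a one-dimensional submanifold. A short segment of the dense orbit then fills a neighborhood of one of its points in $\mathcal H$. By recurrence, the orbit returns to this segment, so it is periodic. This contradiction shows that case 1 is contained in case 2.

*Tangent spaces.* For $x\in\mathcal H$, let $T_x$ be the common kernel of the differentials $df(x)$, where $f$ ranges over the analytic functions near $x$ that vanish on $\mathcal H$. The hypothesis of case 2 and the implicit function theorem give $\dim T_x\ge d-1$. Moreover,

$$
\dot x(\tau)\in T_{x(\tau)},\qquad T_{x(\tau)}=d\Phi^\tau(x(0))\,T_{x(0)} .
$$

In $\mathbb R^{d+1}$, put

$$
\tilde x=(x,\|x\|^2),\qquad \tilde T_x=\{(u,2\langle x,u\rangle):u\in T_x\},\qquad \mathcal N_x=\tilde T_x^{\perp}.
$$

Along the orbit, the spaces $\tilde T_x$ have an analytic basis. The spaces $\mathcal N_x$ have a constant dimension there, equal to one or two.

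*Normal spaces intersect.* Suppose that $\nu\ne0$ is an annihilator. The function

$$
U(\xi,\beta)=\int\tanh\left(c\,\frac{2\langle\xi,h\rangle-\beta}{\|\xi\|^2}\right)d\nu(h)
$$

is analytic on the connected set $(\mathbb R^d\setminus\{0\})\times\mathbb R$. It is not identically zero, because tanh networks with unrestricted parameters are dense in $C(\mathcal H)$ (Cybenko, 1989). By (1), it vanishes at $\tilde y-\tilde x$ for all distinct $x,y\in\mathcal H$.

Let $k\ge1$ be its smallest order of vanishing at these points. Some partial derivative $U_1$ of order $k-1$ vanishes at all of them and has nonzero gradient for a nonempty relatively open set of pairs. For such a pair, the function $y'\mapsto U_1(\tilde y'-\tilde x)$ vanishes on $\mathcal H$ near $y$. Hence $\nabla U_1(\tilde y-\tilde x)\in\mathcal N_y$, and in the same way this vector lies in $\mathcal N_x$.

Since the orbit is dense,

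$$
\mathcal N_{x(\tau)}\cap\mathcal N_{x(\tau')}\ne\{0\} \tag{15}
$$

on a nonempty open set of pairs $(\tau,\tau')$. Condition (15) says that the two analytic tangent bases together have rank at most $d$. It therefore holds for all pairs.

*Contradiction.* Lines through the origin that meet pairwise nontrivially coincide. Planes through the origin that meet pairwise nontrivially either share a line or lie in a common three-dimensional space. Indeed, take two distinct planes, with intersection $L$ and sum $Y$. Every plane not containing $L$ lies in $Y$. If there is such a plane, every plane containing $L$ meets it in a second line and also lies in $Y$.

If all $\mathcal N_{x(\tau)}$ contain a vector $(\xi,\beta)\ne0$, then $\langle\xi,x(\tau)\rangle+\beta\|x(\tau)\|^2$ is constant. Thus $\mathcal H$ lies in a sphere or a hyperplane.

Otherwise, they lie in a three-dimensional space. Since $d+1\ge4$, some $(u,\beta)\ne0$ belongs to every $\tilde T_{x(\tau)}$. Then $u\ne0$ and $2\langle x(\tau),u\rangle=\beta$, so $\mathcal H$ lies in a hyperplane.

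Both alternatives are excluded, so there is no nonzero annihilator. ∎

### B.6 Convergence of the forecasts

**Proof of Theorem 3.** Under Assumption 1, the measure $\mu$ has no atoms. The map $F$ is injective and Lipschitz on $\mathcal H$, so the sampling density is positive and bounded off the diagonal. Almost surely, the sampled pairs are therefore dense in $\mathcal H^2$.

Neurons depend continuously on their pairs away from the diagonal. Hence the sampled neurons almost surely span a dense subspace of $\mathcal S(\mathcal H)$. On this event, the orthogonal projections $P_M$ onto the span of the first $M$ neurons converge strongly to $P$.

The next step is the projection argument of Korda & Mezić (2018). Fix $M$ and set

$$
G_N=\tfrac1N\mathcal F_M(H)\mathcal F_M(H)^{\mathsf T},\qquad
A_N=\tfrac1N\mathcal F_M(H')\mathcal F_M(H)^{\mathsf T}.
$$

These matrices converge to the corresponding integrals $G$ and $A$ with respect to $\mu$. The range of $G_N$ lies in $\operatorname{span}\mathcal F_M(\mathcal H)$, which is the range of $G$ because $\mu$ has support $\mathcal H$. Thus $G_N$ and $G$ eventually have the same rank, and $G_N^+\to G^+$. No linear independence of the neurons is needed.

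It follows that $K_N=A_NG_N^+\to AG^+$. For every $u\in\mathbb R^M$,

$$
u^{\mathsf T}AG^+\mathcal F_M=P_M\mathcal K(u^{\mathsf T}\mathcal F_M).
$$

In the same way, $C_N$ converges and $C_N\mathcal F_M\to P_Mf$. The inner limit in (2) is therefore $(P_M\mathcal K)^tP_Mf$.

Since $\mu$ is invariant, $\mathcal K$ is an isometry. Strong convergence of the contractions $P_M$ now proves (2). In the cases listed in the theorem, Theorems 1 and 2 show that $P$ is the identity.

For the last assertion, rescale the coordinates of a periodic orbit $\mathcal H\subset\mathbb R^{d_h}$ by $\lambda_1,\dots,\lambda_{d_h}>0$. The image is spherical exactly when $\sum_i\lambda_i^2h_i^2$ agrees on $\mathcal H$ with an affine function. This condition confines $(\lambda_i^2)_i$ to a linear subspace.

If that subspace were all of $\mathbb R^{d_h}$, each $h_i^2$ would agree on $\mathcal H$ with an affine function. By repeatedly lowering degrees, every polynomial would then agree on $\mathcal H$ with a multilinear one. The restrictions of polynomials to $\mathcal H$ would form a finite-dimensional space, which is impossible for an infinite set. The subspace is therefore proper, and the exceptional rescalings have Lebesgue measure zero. ∎
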